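# How fast can a confined diffusion on hyperbolic space relax?

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion $dX_t=b(X_t)\,dt+\sqrt2\,dB_t$ on hyperbolic space $\mathbb H^n$ has an invariant probability law only if the stationary mean square of $b$ exceeds $(n-1)^2$. We ask how large a spectral gap an excess $\varepsilon$ can buy. Quadratic radial confinement, recently analysed as a forward process for generative models, gives a gap that is exponentially small in $1/\varepsilon$. We show that the supremum over all smooth, time independent drifts is comparable, with absolute constants, to $\varepsilon/D^2$, where $D=\sqrt n+\frac12\log_+(1/\varepsilon)$. The ratio tends to one as $D\to\infty$. In fixed dimension the optimal gap is therefore $(4+o(1))\,\varepsilon/\log^2(1/\varepsilon)$ as $\varepsilon\downarrow0$.

For irreversible drifts the gap refers to the symmetric part of the generator, so we also study the integrated correlation time. Irreversibility improves its optimal value by at most an absolute factor, and by only a factor $1+o(1)$ in fixed dimension as $\varepsilon\downarrow0$. Finally, we find the optimal gap exactly under a pointwise bound on the drift or on the Hessian of the potential. A probability density $e^{-V}$ with $\nabla^2V\le L$ exists only for $L>n-1$. For $L>n+1$ its gap is at most $L-n$, and $V=L\log\cosh r+\mathrm{const}$ is the only optimiser up to isometry.

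## 1 Introduction

The forward process of a score based model has to forget its starting point and settle to a known prior. On $\mathbb H^n$ this takes a drift, because Brownian motion escapes at speed $n-1$ [2]. The recent paper [1] analyses the drift $-\nabla(cr^2/2)$, where $r$ is the distance to a base point. Its spectral gap grows like $c$ at strong confinement and is exponentially small in $1/c$ at weak confinement. That paper sets aside the question of whether this generator is the best one.

We take up that question. The noise is fixed, so a comparison of drifts needs a budget. Our main budget is the stationary mean square $\mathbb E|b|^2$. By Girsanov's theorem it is four times the relative entropy rate of the process with respect to Brownian motion. For a gradient drift it is the mean square of the stationary score. An amount $(n-1)^2$ is spent on stopping the escape, and the remainder $\varepsilon$ is available for mixing.

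Two questions follow. How much of the collapse found in [1] is forced by the geometry? Can a drift that is neither radial nor a gradient avoid it? We prove the following.

- **The optimal gap at a given mean square (Sections 3.1 and 3.2).** The gap never exceeds $\varepsilon/n$ (Theorem 3.1). Its supremum is of order $\varepsilon/D^2$ for all $n$ and $\varepsilon$, with leading constant one as $D\to\infty$ (Theorem 3.2). The exponential collapse can thus be removed, but a squared logarithm remains for every time independent drift.

- **A lower bound for irreversible drifts (Section 3.3).** The smallest integrated correlation time is of order $D^2/\varepsilon$. In fixed dimension it is asymptotic to $\log^2(1/\varepsilon)/(4\varepsilon)$ as $\varepsilon\downarrow0$, a value reached by radial gradient drifts (Theorem 3.3). The main tool is an estimate on the radial transport produced by a stationary current (Proposition 3.4).

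- **Exact optima under pointwise budgets (Section 3.4).** We determine the largest gap under $\nabla^2V\le L$ and under $|b|\le a$ (Theorem 3.5). In both problems the number $n-1$, a crossover in [1], is the exact threshold for the existence of an invariant law.

**Related work.** On $\mathbb R^n$ the Cramér–Rao inequality bounds the gap by $1/n$ times the Fisher information, and Gaussians are optimal. On $\mathbb H^n$ the closest results we know concern the Dirichlet eigenvalues $\nu_1<\nu_2$ of a bounded domain. Benguria and Linde [5] show that a ball maximises $\nu_2$ given $\nu_1$. Cheng and Yang [6] prove a family of inequalities whose first member is $\nu_2-\nu_1\le4\nu_1-(n-1)^2$. This corresponds to the bound $\varepsilon$ for the gap. See [7] for recent work on Cheng's conjectured improvement of that family by a factor $n$. Our problem ranges over all densities, not only the ground states of domains.

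We use Weinberger's centring argument [4] and the Poincaré–Hardy inequality of Akutagawa and Kumura [3] and of Berchio, Ganguly and Grillo [8]. The exponential tail argument in Theorem 3.5 is of the kind used by Brooks [9]. The two model operators in that theorem reduce to classical solvable Schrödinger operators [10]; what we prove is their optimality. Their radial sectors are treated by the commutation argument of [1].

Irreversible drifts can accelerate convergence to a fixed law [11, 12], and Dechant, Garnier-Brun and Sasa [13] limit this acceleration in terms of entropy production. Lemma B.1 is a bound of that kind. Proposition 3.4 is related in spirit to stream function bounds on effective diffusivity [14].

## 2 Invariant measures and the cost of a drift

Throughout, $n\ge2$, $N=n-1$, and $\mathbb H^n$ has curvature $-1$. The letter $C$ denotes absolute constants, and $\asymp$ denotes comparability up to absolute constants.

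A smooth vector field $b$ is *admissible* if the diffusion with generator $\mathcal L=\Delta+b\cdot\nabla$ is non-explosive and has an invariant probability law $\mu$ with $b\in L^2(\mu)$. Then $\mu=e^{-V}d\mathrm{vol}$ with $V$ smooth. The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mu$. Put
$$\varepsilon(b)=\mathbb E|b|^2-N^2,\qquad I=\mathbb E|\nabla V|^2,\qquad \gamma=b+\nabla V .$$
The process is reversible exactly when $\gamma=0$. Every smooth positive probability density with $I<\infty$ arises from the admissible drift $-\nabla V$.

We measure relaxation by
$$\lambda_1=\inf_f\frac{\|\nabla f\|^2}{\operatorname{Var}_\mu f},\qquad
\tau=\sup\Big\{\int_0^\infty e^{-zt}\langle f,P_tf\rangle\,dt:\ z>0,\ \mathbb Ef=0,\ \|f\|=1\Big\},$$
where $P_t$ is the semigroup. The first quantity is the spectral gap of the symmetric part of $\mathcal L$. The second is the worst integrated correlation time of an observable. For gradient drifts $\tau=1/\lambda_1$. In general, a bound $\|P_tf\|\le Ae^{-\kappa t}\|f\|$ on centred functions forces $A/\kappa\ge\tau$.

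Fix any centre $o$, with polar coordinates $(r,\theta)$. Let $p$ be the density of $\mu$ with respect to $dr\,d\sigma(\theta)$, where $\sigma$ is the uniform law on $S^{n-1}$. Write $\nabla_T$ for the gradient along the spheres about $o$, and set $W=N/\sinh^2r$.

**Lemma 2.1 (What the excess pays for).** *For an admissible drift, $\mathbb E|b|^2=I+\|\gamma\|^2$, and $\mathbb E[\gamma\cdot\nabla\Phi]=0$ for every bounded $\Phi\in H^1(\mu)$. For every centre,*
$$\varepsilon(b)=\mathbb E\Big[h(r)+\big(\partial_r\log p-\tfrac1r\big)^2+|\nabla_TV|^2+|\gamma|^2\Big],\tag{1}$$
*where*
$$h(r)=\frac1{r^2}+\frac{(n-1)(n-3)}{\sinh^2r}\ \ge\ \frac1{r^2+3}+\frac{(n-2)^2}{\sinh^2r}.\tag{2}$$
*In particular $\varepsilon(b)>0$.*

Identity (1) is the inequality of [3, 8] with its remainder kept. Our test functions are the $\mathbb R^n$-valued maps $F=g(r)\theta$, for which
$$|F|^2=g^2,\qquad |\nabla F|^2=g'^2+Wg^2 .$$

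**Lemma 2.2 (Choice of centre).** *Let $\mu$ have a density, and let $g:[0,\infty)\to[0,\infty)$ be continuous with $\liminf_{r\to\infty}g(r)>0$. Suppose $g(r)=O(e^{\kappa r})$ for some $\kappa\ge0$ with $\mathbb Ee^{\kappa r}<\infty$. Then $\mathbb EF=0$ for some centre. For that centre, if $F\in H^1(\mu)$,*
$$\lambda_1\,\mathbb Eg^2\le\mathbb E[g'^2+Wg^2].\tag{3}$$

Both lemmas are proved in Appendix A.

## 3 The optimal confinement and its spectral gap

For $\varepsilon>0$, let $\Lambda_n(\varepsilon)$ be the supremum of $\lambda_1$, and $T_n(\varepsilon)$ the infimum of $\tau$, over admissible drifts with $\varepsilon(b)\le\varepsilon$. With $\log_+=\max(\log,0)$, set
$$K=\tfrac12\log_+(1/\varepsilon),\qquad D=\sqrt n+K .$$
The proofs for this section are in Appendix B.

### 3.1 The gap is at most linear in the excess

**Theorem 3.1 (A Cramér–Rao inequality on $\mathbb H^n$).** *Every admissible drift satisfies*
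$$\mathbb E|b|^2\ \ge\ I\ \ge\ (n-1)^2+n\lambda_1 .$$
*Hence $\Lambda_n(\varepsilon)\le\varepsilon/n$. If $\varepsilon\ge2n$, then also $\Lambda_n(\varepsilon)\ge\varepsilon/n-1$.*

The test function is the ratio of the volume of a ball to the area of its boundary. The same function defines a radial vector field of divergence one, which links it to $I$.

### 3.2 The optimum in every dimension and at every budget

**Theorem 3.2 (The optimal gap).** *For all $n\ge2$ and $\varepsilon>0$ we have $\Lambda_n(\varepsilon)\asymp\varepsilon/D^2$, and*
$$1-\frac C{\sqrt D}\ \le\ \frac{D^2\Lambda_n(\varepsilon)}{\varepsilon}\ \le\ 1+\frac{C\log D}{D}.$$
*The lower bounds are achieved by radial gradient drifts. In particular, for fixed $n$,*
$$\Lambda_n(\varepsilon)=(4+o(1))\,\frac{\varepsilon}{\log^2(1/\varepsilon)}\qquad(\varepsilon\downarrow0).$$

The formula can be read as two resistances in series. For small $\varepsilon$, (1) and (2) put most of the mass at radius of order $\varepsilon^{-1/2}$ or more, where the angle hardly moves. To forget its angle, the process must travel inwards and then turn.

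A budget $\varepsilon_1$, spread over the $K$ logarithmic scales of the journey, gives a resistance $K^2/\varepsilon_1$. A budget $\varepsilon_2$, spent on the region where the angle moves, gives a resistance $n/\varepsilon_2$. The minimum of their sum under $\varepsilon_1+\varepsilon_2=\varepsilon$ is $D^2/\varepsilon$. The construction in Appendix B.3 realises this division.

### 3.3 Irreversible drifts do not remove the logarithms

The gap $\lambda_1$ does not see $\gamma$. Theorem 3.2 therefore leaves open whether a current could carry mass to the centre and back more cheaply than diffusion does.

**Theorem 3.3 (The optimal correlation time).** *For all $n\ge2$ and $\varepsilon>0$ we have $T_n(\varepsilon)\asymp D^2/\varepsilon$. There is an absolute $\varepsilon_0>0$ such that, for all $n\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$T_n(\varepsilon)\ \ge\ \Big(1-\frac{C\log K}{K}\Big)\frac{K^2}{\varepsilon}.\tag{4}$$
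*Consequently, for fixed $n$,*
$$T_n(\varepsilon)=(1+o(1))\,\frac{\log^2(1/\varepsilon)}{4\varepsilon}\qquad(\varepsilon\downarrow0),$$
*and radial gradient drifts achieve this asymptotic value.*

The obstruction is geometric. A stationary current that flows inwards in one place and outwards in another must close up by moving sideways, and sideways distances grow exponentially with the radius. The next estimate expresses this without any pointwise control of the density. Write $\gamma_r=\gamma\cdot\nabla r$.

**Proposition 3.4 (Radial transport by a stationary current).** *Let $b$ be admissible with $\varepsilon(b)\le\varepsilon$, and let $1\le r_1<R<\infty$. Let $\omega(r)$ be measurable and supported in $[r_1,R]$, with $|\omega|\le1$. Then every $C^1$ function $\psi$ on the shell $\{r_1\le r\le R\}$ satisfies*
$$\big|\mathbb E[\omega\,\psi\,\gamma_r]\big|\le3\|\gamma\|\Big(\|\nabla_T\psi\|+2\sqrt\varepsilon\,\|\psi\|_\infty\Big),$$
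*where the norms of $\psi$ and $\nabla_T\psi$ are taken over the shell.*

Cauchy–Schwarz alone would give $\|\gamma\|\|\psi\|$. The proposition replaces $\|\psi\|$ by a gradient and a small error, with constants independent of $n$ and of the width of the shell.

### 3.4 Pointwise budgets have exact optima

**Theorem 3.5 (Bounded Hessian and bounded drift).**

*(i) Let $V$ be smooth, with $e^{-V}$ a probability density and $\nabla^2V\le L$ as a quadratic form. Then $L>n-1$ and*
$$\lambda_1\le\begin{cases}(L-n+1)^2/4,& L\le n+1,\\ L-n,& L>n+1.\end{cases}$$
*For every $L>n-1$, the potential $V=L\log\cosh r+\mathrm{const}$ satisfies the hypothesis and gives equality. For $L>n+1$ it is the only optimiser, up to the choice of centre.*

*(ii) Let $b$ be admissible with $|b|\le a$. Then $a>n-1$ and*
$$\lambda_1\le\begin{cases}(a-n+1)^2/4,& a\le (n+1)^2/(n-1),\\ na^2/(n+1)^2-n,& a>(n+1)^2/(n-1).\end{cases}$$
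*For every $a>n-1$, this value is the gap of the law proportional to $e^{-ar}d\mathrm{vol}$, and it is approached by smooth drifts with $|b|\le a$.*

Neither symmetry nor convexity is assumed. Part (i) is a counterpart of the Bakry–Émery bound used in [1]: $\nabla^2V\ge c$ gives $\lambda_1\ge c-(n-1)$, while $\nabla^2V\le L$ with $L\ge n+1$ gives $\lambda_1\le L-n$.

## 4 From the theorems to a forward process

For the potential $V=cr^2/2+\mathrm{const}$ of [1], integration by parts gives $\mathbb E[cr]=N\,\mathbb E\coth r\ge N$. Therefore
$$I=\mathbb E\Delta V=c+N\,\mathbb E[cr\coth r]\ge c+N^2 .$$
A budget $\varepsilon\le1$ thus forces $c\le\varepsilon$. Theorem 3.6 of [1] then bounds the gap by $C_ne^{-\beta_n/\varepsilon}$, with $\beta_2=1/2$ and $\beta_n=2(n-2)$ for $n\ge3$. At the same small budget, Theorem 3.2 gives a gap of order $\varepsilon/\log^2(1/\varepsilon)$.

At strong confinement the conclusion changes. For fixed $n$ and $c\to\infty$, [1] shows that $c\,\mathbb Er^2\to n$ and $\lambda_1/c\to1$. By Theorem 3.1, quadratic confinement is then optimal to leading order.

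For small $\varepsilon$, the drift constructed below has inward speed approximately $N\coth r-1/(r-r_0)$ over a long range of radii. There the shifted radius $r-r_0$ moves approximately as a two dimensional Bessel process. The prior is radial with an explicit density, so it can be sampled by inverse transform, like the prior of [1].

## 5 Limitations and open problems

For irreversible drifts we obtain the leading constant of $T_n(\varepsilon)$ only when $\sqrt n=o(K)$. Elsewhere we obtain its order. We do not know whether $\varepsilon T_n(\varepsilon)/D^2\to1$ whenever $D\to\infty$. Theorem 3.3 also does not bound an asymptotic decay rate with an unrestricted prefactor.

Time dependent drifts and processes with auxiliary variables, such as a velocity, are outside our class. The proof of Proposition 3.4 uses stationarity on $\mathbb H^n$ itself, so such processes may behave differently. It is also open whether Theorem 3.5(i) extends to irreversible drifts with a one sided Lipschitz bound. All the results concern the forward process, and we make no claim about the error of a trained model.

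## A Proofs for Section 2

Let $\chi_j=\chi(r/j)$, where $0\le\chi\le1$ is smooth, nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. Then $|\nabla\chi_j|+|\Delta\chi_j|\to0$ uniformly. These cutoffs justify the integrations by parts at infinity.

**Proof of Lemma 2.1.** Stationarity gives $\operatorname{div}(e^{-V}\gamma)=0$. Let $t_M(v)=\max(-M,\min(v,M))$ and test against $\chi_jt_M(V)$:
$$\mathbb E\big[\chi_j1_{|V|<M}(b\cdot\nabla V+|\nabla V|^2)\big]
=-\mathbb E[t_M(V)\,b\cdot\nabla\chi_j]-\int H(V)\Delta\chi_j\,d\mathrm{vol}.$$
Here $H(v)=\int_v^\infty t_M(y)e^{-y}dy$, so $|H(V)|\le Me^{-V}$. The right side tends to zero as $j\to\infty$.

Cauchy–Schwarz and monotone convergence give $I\le\|b\|^2$. Letting $j\to\infty$ and then $M\to\infty$ gives $\langle\gamma,\nabla V\rangle=0$, and hence $\|b\|^2=I+\|\gamma\|^2$. Testing against $\chi_j\Phi$ gives $\mathbb E[\gamma\cdot\nabla\Phi]=0$.

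Now let $Y=(N\coth r-1/r)\nabla r$. Direct calculation gives
$$2\operatorname{div}Y-|Y|^2=N^2+h,\qquad |\nabla V-Y|^2=(\partial_r\log p-1/r)^2+|\nabla_TV|^2 .$$
Both $Y$ and $\operatorname{div}Y$ are bounded outside the unit ball. Near $o$ they are bounded if $n=2$, and are $O(r^{-1})$ and $O(r^{-2})$ if $n\ge3$. Thus $\mathbb E[Y\cdot\nabla V]=\mathbb E\operatorname{div}Y$. Expanding $\|\nabla V-Y\|^2$ proves (1).

Finally, $(n-1)(n-3)=(n-2)^2-1$. The inequality $r^{-2}-\sinh^{-2}r\ge(r^2+3)^{-1}$ is equivalent to $\sinh^2r\ge r^2+r^4/3$, which follows from the power series. This proves (2). ∎

**Proof of Lemma 2.2.** Let $\Psi(r)=\int_0^rg$ and, for $X\sim\mu$, let
$$J(y)=\mathbb E[\Psi(d(y,X))-\Psi(d(o,X))].$$
By dominated convergence, $J$ is differentiable. Its gradient at $y$ is $-\mathbb E[g(r)\theta]$, computed with centre $y$.

If $\kappa=0$, the integrand is at least $-\|g\|_\infty d(o,y)$, and Fatou's lemma gives $\liminf_{y\to\infty}J(y)/d(o,y)>0$. If $\kappa>0$, then $\mathbb E\Psi(d(o,X))<\infty$, and Fatou's lemma again gives $J(y)\to\infty$. So $J$ has a minimiser, which we take as the centre. Summing the Poincaré inequality over the components of $F$ gives (3). ∎

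## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**The test function.** Let $g(r)=\sinh^{-N}(r)\int_0^r\sinh^Ny\,dy$, so that $g'+Ng\coth r=1$. The functions $g_\pm=(n\coth r\pm1)^{-1}$ satisfy
$$g_\pm'+Ng_\pm\coth r-1=-(n+1)(1\pm\coth r)\,g_\pm^2 .$$
Multiplying by $\sinh^Nr$ and integrating from zero gives $g_+\le g\le g_-$. Equivalently, $|ng\coth r-1|\le g$.

Put $A=g\coth r$ and $B=g'$. Then $B+NA=1$ and $|A-B|=|nA-1|\le g$. Hence
$$n(g'^2+Wg^2)=(B+NA)^2+N(A-B)^2-nNg^2\le1-N^2g^2 .$$

**Conclusion.** Choose the centre by Lemma 2.2. Then (3) gives $(N^2+n\lambda_1)\mathbb Eg^2\le1$. On the other hand,
$$1=\mathbb E\operatorname{div}(g\nabla r)=\mathbb E[g\,\partial_rV]\le(I\,\mathbb Eg^2)^{1/2}.$$
Together these give $I\ge N^2+n\lambda_1$.

**The example.** For $\varepsilon\ge2n$, take $V=L\log\cosh r+\mathrm{const}$ with $L=N+\varepsilon/n\ge n+1$. Its gap is $L-n=\varepsilon/n-1$ by Theorem 3.5(i), whose proof is independent of this one. We have $I=L^2\mathbb E\tanh^2r$ and $I=\mathbb E\Delta V=L(n-\mathbb E\tanh^2r)$. Thus $I=nL^2/(L+1)$, and
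$$I-N^2=n(L-n)+N+\frac n{L+1}\le\varepsilon .\qquad∎$$

### B.2 The upper bound in Theorem 3.2

Here and in B.3 we assume that $D$ is at least a large absolute constant $D_0$. The remaining case is treated at the end of B.3.

Let $\varepsilon(b)\le\varepsilon$, so that $\mathbb Eh\le\varepsilon$ for every centre. Set
$$R=\max\{D,(\varepsilon D)^{-1/2}\},\qquad g(r)=\frac{n-2}{\sqrt N}+\log_+\frac{\min(r,R)}{D}.$$
Then $D-C\log D\le g(R)\le D$. Choose the centre by Lemma 2.2. The map $F=g\theta$ lies in $H^1(\mu)$, because $\theta$ is locally in $H^1$ for $n\ge3$ and $g$ vanishes near zero for $n=2$.

**Energy.** For $r<D$ we have $|\nabla F|^2=(n-2)^2/\sinh^2r\le h$. For $r>D$, using $N\le D^2$ and (2),
$$|\nabla F|^2\le r^{-2}+D^4/\sinh^2r\le(1+C/D)\,h .$$
So $\|\nabla F\|^2\le(1+C/D)\varepsilon$.

**Variance.** If $R=D$, then $g$ is constant. Otherwise (2) gives $\mu(r<R)\le(R^2+3)\varepsilon\le2/D$. In both cases $\mathbb Eg^2\ge(1-2/D)g(R)^2$.

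By (3), $\lambda_1\le(1+C\log D/D)\,\varepsilon/D^2$.

### B.3 The construction for Theorem 3.2

**The profile.** For $\ell>0$ let $\delta=\min(1,\ell)$ and $k=\log(\ell/\delta)$. Define, on the real line,
$$\pi(x)=\begin{cases}x\,e^{-x^4/\ell^4},&x\ge\delta,\\ \pi(\delta)\exp(1-e^{5t}),&x<\delta,\quad\text{where } t=1-x/\delta .\end{cases}$$
We have $\pi(\delta)\asymp\delta$. The mass $Z_0=\int_{\mathbb R}\pi$ is continuous in $\ell$, and $Z_0\asymp\ell^2$. Choose $\ell$ so that
$$Z_0=(D+\sqrt D)/\varepsilon .$$
Then $k\le K+C\log D$. Direct integration on the two pieces gives
$$\int_{\mathbb R}\pi'^2/\pi\le k+C.\tag{5}$$

For $r_0\ge\delta$ define
$$w(r)=\begin{cases}\pi(r-r_0),&r\ge\delta,\\ w(\delta)(\sinh r/\sinh\delta)^N,&0<r<\delta.\end{cases}$$
Let $Z=\int_0^\infty w$, and let $\mu$ be the rotation invariant law with radial density $w/Z$. From now on $x=r-r_0$ and $r_*=r_0+\delta$, so that $t=(r_*-r)/\delta$. Write $W_*=W(r_*)$.

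**The position of the profile.** For $r\ge\delta$ we have $2\le-(\log W)'\le4/\delta$. Thus
$$W_*\le W\le W_*e^{4t}\ \text{ on }[\delta,r_*],\qquad W\le W_*e^{-2(x-\delta)}\ \text{ on }[r_*,\infty).\tag{6}$$
It follows that
$$m:=\int_\delta^\infty Ww\,dr\asymp\delta^2W_* .$$
The lower bound comes from $0\le t\le1$. For the upper bound on $[r_*,\infty)$, use $\pi(x)\le x$ if $\delta=1$, and $Z_0\le C\delta^2$ if $\delta=\ell$.

The quantity $m$ is continuous in $r_0$. It is at least $1/C$ at $r_0=\delta$ and tends to zero as $r_0\to\infty$. We may therefore choose $r_0$ so that
$$m=1/s,\qquad s=\sqrt n+\sqrt D .$$
Then $\sinh^2r_*\asymp ns\delta^2$. Since $\sinh(r_*)/\delta\le\sinh(r_*/\delta)$, we get $e^{2r_0/\delta}\ge ns/C$.

The radius $r=\delta$ corresponds to $t=r_0/\delta$, so it lies far out in the doubly exponential tail. Consequently
$$w(\delta)\le C\delta(ns)^{-2},\qquad |Z-Z_0|\le C\delta^2(ns)^{-2}\le CZ_0/D.\tag{7}$$

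**The cost.** The potential has $V'=0$ on $(0,\delta)$ and $V'=N\coth r-w'/w$ beyond. Expanding the square and integrating the cross term by parts gives
$$ZI=N^2\int_\delta^\infty w+\int_\delta^\infty\frac{w'^2}{w}+(n-3)m+2Nw(\delta)\coth\delta .$$
By (5) and (7),
$$Z(I-N^2)\le k+\sqrt n+C\le D+C\log D.$$
The choice of $Z_0$ and (7) give $I-N^2<\varepsilon$ when $D_0$ is large.

**The resistance.** Let $\Omega(r)=\big|\int_{r_*}^rw^{-1}\big|$. We claim that
$$\int_0^\infty\Omega w\le(k+C)Z,\qquad\int_\delta^\infty\Omega Ww\le Cm.\tag{8}$$
There are three ranges.

- For $r\ge r_*$ we have $\Omega=\int_\delta^xe^{y^4/\ell^4}dy/y$. Splitting at $y=\ell$ gives $\Omega w\le kw+C\min(x,\ell^4x^{-3})$, and the last term integrates to at most $C\ell^2\le CZ$. If $\delta=\ell$, then $k=0$, and this also bounds the weighted integral by $C\delta^2W_*$. If $\delta=1$, the weighted bound follows from $\Omega w\le x\log x$ and (6).

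- For $\delta\le r\le r_*$ we have $\Omega w=\delta\int_0^t\exp(e^{5y}-e^{5t})\,dy\le C\delta e^{-5t}$. By (6), the two integrals over this range are at most $C\delta^2$ and $C\delta^2W_*$.

- For $r<\delta$, the weight $w$ is increasing, so $\Omega w\le\Omega(\delta)w(\delta)+\delta\le C\delta$.

These estimates prove (8).

**The gap.** Decompose $L^2(\mu)$ into spherical harmonics. For a radial coefficient $f$ put $\mathcal A=\int f'^2w$ and $\mathcal B=\int Wf^2w$. Up to the common factor $1/Z$, its energy is $\mathcal A$ in degree zero and at least $\mathcal A+\mathcal B$ in every other degree. Cauchy–Schwarz gives
$$|f(r)-f(r_*)|^2\le\Omega(r)\mathcal A .$$
In degree zero, (8) yields $\int(f-f(r_*))^2w\le(k+C)Z\mathcal A$.

In the other degrees, the triangle inequality in $L^2([\delta,\infty),Ww\,dr)$ and (8) give $|f(r_*)|\le\sqrt{s\mathcal B}+C\sqrt{\mathcal A}$. Therefore
$$\int f^2w\le Z\Big(\sqrt{s\mathcal B}+(\sqrt k+C)\sqrt{\mathcal A}\Big)^2\le Z\big(s+(\sqrt k+C)^2\big)(\mathcal A+\mathcal B).$$
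Combining the sectors,
$$1/\lambda_1\le Z(D+C\sqrt D)\le(1+C/\sqrt D)\,D^2/\varepsilon .$$

The potential is smooth except for corners at $r=\delta$ and $r=r_*$. Rounding them changes $I$, and changes $V$ in the supremum norm, by arbitrarily small amounts. A perturbation of $V$ of supremum norm $\eta$ changes the gap by at most a factor $e^{2\eta}$. Since $I-N^2<\varepsilon$ strictly, this gives the required smooth drift.

**Bounded $D$.** Suppose $D<D_0$. It suffices to prove $\Lambda_n(\varepsilon)\asymp\varepsilon$. Theorem 3.1 gives the upper bound, and gives the lower bound when $\varepsilon\ge2n$.

Otherwise $\varepsilon_1:=e^{-2D_0}\le\varepsilon<2D_0^2$. The pair $(n,\varepsilon_1)$ has its value of $D$ in $[D_0,2D_0]$, so the construction applies to it. Thus $\Lambda_n(\varepsilon)\ge\Lambda_n(\varepsilon_1)\ge1/C$. ∎

### B.4 Proof of Proposition 3.4

Let $u=\sqrt p$, and write $\|\cdot\|_0$ for the norm in $L^2(dr\,d\sigma)$ over the shell. For $r\ge1$, (2) gives $1/r\le2\sqrt h$, and hence
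$$(\partial_r\log p)^2\le5\big(h+(\partial_r\log p-1/r)^2\big).$$
By (1), $\int_{r\ge1}(\partial_ru)^2\,dr\,d\sigma\le5\varepsilon/4$. Together with the tangential term in (1), this gives
$$\|\nabla_Tu\|_0\le\tfrac12\sqrt\varepsilon,\qquad\|u(\cdot+v,\cdot)-u\|_0\le2v\sqrt\varepsilon\quad(v\ge0).\tag{9}$$
Put $M=\|\nabla_T\psi\|+2\sqrt\varepsilon\|\psi\|_\infty$.

**Smoothing along spheres.** Let $Q$ be the heat operator at time one on each sphere about $o$, in its induced metric. The spectral theorem gives, on each sphere,
$$\|f-Qf\|_{L^2}\le\|\nabla_Tf\|_{L^2},\qquad\|\nabla_TQf\|_{L^2}\le\|\nabla_Tf\|_{L^2},$$
$$\int Q[(u-u(y))^2](y)\,d\sigma(y)=2\int u(1-Q)u\,d\sigma\le2\int|\nabla_Tu|^2d\sigma .$$
The spheres have nonnegative Ricci curvature. The reverse local Poincaré inequality [15, Section 4.7] therefore gives $|\nabla_TQf|^2\le\frac12Q(f^2)$ pointwise.

Set $\tilde\psi=Q\psi$. For every constant $\xi$,
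$$\xi\tilde\psi=Q(u\psi)-Q((u-\xi)\psi).$$
Evaluate this identity and its tangential gradient at a point $y$, and then put $\xi=u(y)$. The preceding inequalities give
$$\max\big\{\|u(\psi-\tilde\psi)\|_0,\ \|u\nabla_T\tilde\psi\|_0\big\}\le\|\nabla_T(u\psi)\|_0+\sqrt2\,\|\psi\|_\infty\|\nabla_Tu\|_0\le M.\tag{10}$$
They also give $|\nabla_T\tilde\psi|\le\|\psi\|_\infty$.

**Integrating along rays.** Define
$$\Phi(r,\theta)=\int_0^r\omega(y)\tilde\psi(y,\theta)\,dy .$$
This function is bounded and Lipschitz, so Lemma 2.1 gives
$$\mathbb E[\omega\tilde\psi\gamma_r]=-\mathbb E[\gamma\cdot\nabla_T\Phi].\tag{11}$$
Let $H=|\nabla_T\tilde\psi|$ on the shell and $H=0$ elsewhere. Since $\sinh y/\sinh r\le e^{y-r}$ for $y\le r$,
$$|\nabla_T\Phi|(r,\theta)\le\int_0^\infty e^{-v}H(r-v,\theta)\,dv .$$
By (9) and (10), the $L^2(\mu)$ norm of $H(r-v,\theta)$ is
$$\|u(\cdot+v,\cdot)H\|_0\le M+2v\sqrt\varepsilon\|\psi\|_\infty\le(1+v)M .$$
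Minkowski's inequality yields $\|\nabla_T\Phi\|\le2M$.

Thus (11) is at most $2M\|\gamma\|$ in absolute value. By (10), replacing $\tilde\psi$ with $\psi$ on its left side costs at most $M\|\gamma\|$. ∎

### B.5 Proof of Theorem 3.3

**Lemma B.1 (A test function bound for $\tau$).** *Let $b$ be admissible, and let $F\in H^1(\mu;\mathbb R^n)$ satisfy $\mathbb EF=0$ and $|F|\le1$. Suppose that*
$$|\langle\varphi,\gamma\cdot\nabla F\rangle|\le\alpha\|\nabla\varphi\|+\beta\|\varphi\|_\infty$$
*for all bounded $C^1$ maps $\varphi\in H^1(\mu;\mathbb R^n)$. Then, for every $z>0$,*
$$\tau\ \ge\ \frac{(\|F\|^2-\beta/z)_+^2}{z+(\|\nabla F\|+\alpha)^2}.$$

*Proof.* Let $\varphi=\int_0^\infty e^{-zt}P_tF\,dt$, so $|\varphi|\le1/z$. It solves $(z-\mathcal L)\varphi=F$. By interior elliptic regularity it belongs to $W^{2,q}_{\rm loc}$ for every finite $q$, and hence is $C^1$.

Since $\varphi$ is bounded,
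$$\mathbb E[\chi_j\mathcal L|\varphi|^2]=\mathbb E\big[|\varphi|^2(\Delta\chi_j-(\nabla V+\gamma)\cdot\nabla\chi_j)\big]\to0 .$$
Testing the equation against $\chi_j\varphi$, and applying the definition of $\tau$ to each component of $F$, gives
$$z\|\varphi\|^2+\|\nabla\varphi\|^2=\langle\varphi,F\rangle\le\tau\|F\|^2\le\tau .$$
Testing against $\chi_jF$, and applying Lemma 2.1 to $\Phi=\varphi\cdot F$, gives
$$\|F\|^2=z\langle\varphi,F\rangle+\langle\nabla\varphi,\nabla F\rangle+\langle\varphi,\gamma\cdot\nabla F\rangle
\le z\|\varphi\|+(\|\nabla F\|+\alpha)\|\nabla\varphi\|+\beta/z .$$
Cauchy–Schwarz completes the proof. ∎

Now let $\varepsilon(b)\le\varepsilon$, so that $\|\gamma\|\le\sqrt\varepsilon$. Each test map below is centred by Lemma 2.2.

**Small excess.** Take $\varepsilon_0$ small and $\varepsilon\le\varepsilon_0$. Set
$$r_1=K^4,\qquad R=(\varepsilon K)^{-1/2},\qquad K_*=\log(R/r_1)=K-\tfrac92\log K,$$
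$$g(r)=K_*^{-1}\log_+\frac{\min(r,R)}{r_1},\qquad F=g\theta .$$
Then $0\le g\le1$, $|g'|\le K^{-4}$ and $1/\sinh r_1\le\varepsilon^2$. By (1) and (2),
$$\|F\|^2\ge1-2/K,\qquad\mathbb Eg'^2\le(1+3/r_1^2)\,\varepsilon/K_*^2 .$$
We also have $\mathbb E[Wg^2]\le\varepsilon^2$. If $N\le4/\varepsilon$, this follows from $Wg^2\le N/\sinh^2r_1$. Otherwise it follows from $\mathbb EW\le N\varepsilon/(n-2)^2\le4\varepsilon/N$. Hence
$$\|\nabla F\|\le(1+C\log K/K)\,\sqrt\varepsilon/K .$$

Given $\varphi$, put $\psi=\varphi\cdot\theta$. Then
$$\langle\varphi,\gamma\cdot\nabla F\rangle=\mathbb E[g'\psi\gamma_r]+\mathbb E[g\,\varphi\cdot(\gamma\cdot\nabla\theta)].$$
Since $|\gamma\cdot\nabla\theta|\le|\gamma|/\sinh r$, the second term is at most $\varepsilon^2\|\varphi\|_\infty$ in absolute value. On the shell $\{r_1\le r\le R\}$ we have $|\nabla_T\psi|\le|\nabla\varphi|+\varepsilon^2\|\varphi\|_\infty$.

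Apply Proposition 3.4 to the first term, with $\omega=K^4g'$. The hypothesis of Lemma B.1 then holds with
$$\alpha=3K^{-4}\sqrt\varepsilon,\qquad\beta=10K^{-4}\varepsilon .$$
Choosing $z=K^{-3}\varepsilon$ proves (4).

**Dependence on the dimension.** For $n\ge3$ take $F=\theta$. By (2), $\mathbb E\sinh^{-2}r\le\varepsilon/(n-2)^2$. So $\|\nabla F\|^2\le2\varepsilon/(n-2)$, and we may take $\alpha=0$ and $\beta=\varepsilon/(n-2)$. With $z=2\beta$, Lemma B.1 gives
$$\tau\ge\frac{n-2}{16\varepsilon}.\tag{12}$$

For $n=2$ take $g=\min(1,r/r_2)$ with $r_2=1/\|b\|$. The field $\min(r,r_2)\nabla r$ has nonnegative divergence, and its divergence is at least $2$ on $\{r<r_2\}$. Integration by parts gives $2\mu(r<r_2)\le r_2\sqrt I\le1$. Thus $\|F\|^2\ge1/2$.

Moreover $\|\nabla F\|^2\le2\|b\|^2$, and we may take $\alpha=0$ and $\beta=\|b\|^2$. With $z=4\beta$,
$$\tau\ge\frac1{96(1+\varepsilon)}.\tag{13}$$

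**Conclusion.** Bounds (4), (12) and (13) give $T_n(\varepsilon)\ge D^2/(C\varepsilon)$ in all cases. The gradient drifts of Theorem 3.2 have $\tau=1/\lambda_1$. They give the matching upper bound, including its leading constant for fixed $n$ as $\varepsilon\downarrow0$. ∎

### B.6 Proof of Theorem 3.5

In case (i) put $U=L\log\cosh r$ and $A=L$. In case (ii) put $U=ar$ and $A=a$. Let $\Lambda$ denote the claimed optimal value, and write
$$q_U=\sinh^N(r)\,e^{-U},\qquad\mathcal Hg=g''+(N\coth r-U')g'-Wg .$$

**Radial comparison about any centre.** The density $q$ of $r$ under $\mu$ satisfies $q'/q=N\coth r-v(r)$, where $v(r)=\mathbb E[\partial_rV\mid r]$. We claim that $v\le U'$.

In case (i), the trace of the Hessian along a sphere gives $\Delta_TV+N\coth r\,\partial_rV\le NL$, where $\Delta_T$ is the Laplacian of that sphere. Integrating over the sphere against $e^{-V}$ yields
$$v(r)\le\tanh r\,\Big(L-N^{-1}\mathbb E\big[|\nabla_TV|^2\mid r\big]\Big).\tag{14}$$
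In case (ii), $e^{-V}\gamma$ has zero flux through every sphere. So $v(r)=-\mathbb E[b\cdot\nabla r\mid r]\le a$.

Thus $q/q_U$ is nondecreasing. For $r\ge1$, the density $q$ is therefore at least a positive multiple of $e^{-(A-N)r}$. Integrability forces $A>N$.

**The first range.** We have $\mathbb Ee^{2\kappa r}<\infty$ whenever $0<\kappa<\sqrt{\lambda_1}$. To see this, let $f=e^{\kappa\min(r,M)}$. The Poincaré inequality gives, for every $R$,
$$(1-\kappa^2/\lambda_1)^{1/2}\|f\|\le\mathbb Ef\le e^{\kappa R}+\mu(r>R)^{1/2}\|f\| .$$
Choose $R$ large and let $M\to\infty$. Comparing with the lower bound on $q$ gives $\lambda_1\le(A-N)^2/4$. This is the claim in the first range of each case.

**The second range.** Let $g=e^{\eta r}\sinh r$, with $\eta=0$ in case (i) and $\eta=a/(n+1)$ in case (ii). Direct calculation gives $\mathcal Hg=-\Lambda g$. The condition defining the second range gives $\Lambda>(1+\eta)^2$.

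Suppose $\lambda_1\ge\Lambda$. By the preceding paragraph $\mathbb Ee^{2(1+\eta)r}<\infty$. So $g\theta\in H^1(\mu)$, and we may choose the centre by Lemma 2.2. We have
$$(gg'q)'=(g'^2+Wg^2-\Lambda g^2)\,q+gg'(U'-v)\,q .$$
The function $gg'q$ vanishes at zero and tends to zero along a sequence going to infinity. Integrating and using (3),
$$0\ge(\lambda_1-\Lambda)\,\mathbb Eg^2+\mathbb E[gg'(U'-v)].$$
Both terms are nonnegative. Hence $\lambda_1=\Lambda$ and $v=U'$. In case (i), (14) then forces $\nabla_TV=0$, so $V=U+\mathrm{const}$. This proves the upper bound and the uniqueness statement.

**The models attain the bounds.** For every $A>N$ there is a positive $g$ on $(0,\infty)$ with $\mathcal Hg\le-\Lambda g$. In the second range, use the function above.

In the first range of (i), take $g=\sinh r\,\cosh^{-j}r$ with $j=(n+1-L)/2$. Then
$$\mathcal Hg/g=-\Lambda-j(j+1+L)\cosh^{-2}r\le-\Lambda .$$
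In the first range of (ii), take $g=e^{\eta r}\sinh^jr$ with $\eta=aj/(2j+N)$. Choose $j\in(0,1]$ so that $j+\eta=(a-N)/2$. This is possible by continuity, since $a\le(n+1)^2/N$. Then
$$\mathcal Hg/g=-\Lambda-(1-j)(j+N)\sinh^{-2}r\le-\Lambda .$$

For $y\in C_c^\infty(0,\infty)$, expanding $\int g^2((y/g)')^2q_U\ge0$ now gives
$$\int(y'^2+Wy^2)\,q_U\ge\Lambda\int y^2q_U .$$
A point has zero capacity for $n\ge2$, so this bounds every nonradial sector.

For the radial sector we follow [1, Proposition 3.3]. Put $\partial^*y=-(q_Uy)'/q_U$. Since $-(\log q_U)''=W+U''\ge W$, in $L^2(q_U)$ we have
$$\|\partial^*y\|^2=\int\big(y'^2+(W+U'')y^2\big)q_U\ge\Lambda\|y\|^2 .$$
Hence
$$|\langle f,\partial^*y\rangle|=|\langle f',y\rangle|\le\Lambda^{-1/2}\|f'\|\,\|\partial^*y\|.$$
The functions $\partial^*y$ are dense in the mean zero subspace, because their orthogonal complement consists of the constants. The radial gap is therefore also at least $\Lambda$.

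Finally, the Hessian of $L\log\cosh r$ has eigenvalues $L\cosh^{-2}r$ and $L$, so this potential satisfies the hypothesis of (i). The smooth $a$-Lipschitz potentials $a\sqrt{r^2+\delta^2}$ converge uniformly to $ar$ as $\delta\downarrow0$, and their gaps converge to its gap. Together with the upper bounds, this proves the equality statements. ∎
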